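# Recovering Wasserstein 1 optimal transport maps from approximate Kantorovich potentials, with sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Milne, Bilocq and Nachman showed that the Wasserstein 1 optimal map is unique, and computable from an exact Kantorovich potential, when the source has a density and the target lies on a $C^1$ submanifold of $\mathbb R^d$ of codimension at least 2. We extend this to targets carried by any $\mathcal H^{d-1}$-null set, and show that the dimension $d-1$ cannot be exceeded. Our main result removes the need for an exact potential. Given a bounded source density and any 1-Lipschitz function with duality gap $\varepsilon$, an explicit formula recovers the optimal map at a Hölder rate. On $C^2$ submanifolds the mean error is $O(\varepsilon^{1/3})$ in codimension 2, and $O(\varepsilon^{1/2})$ up to logarithms in higher codimension. No method can improve these exponents. For rough sets of any box dimension in $(0,d-1)$, we determine the optimal rate for high moments of the error, including its logarithmic factor.

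## 1 Introduction

Fix a convex body $\Omega\subset\mathbb R^d$, $d\ge2$, and two probability measures $\mu,\nu$ on it. Write $\Pi(\mu,\nu)$ for the set of plans with these marginals. Kantorovich–Rubinstein duality states that
$$W_1(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|\,d\pi=\max_{u\in1\text{-Lip}(\Omega)}\int u\,d(\mu-\nu).\tag{1}$$
A maximizer $u_0$ is a *Kantorovich potential*. Numerical methods only produce a 1-Lipschitz function $u$, called a *critic*, with some duality gap
$$\operatorname{gap}(u)=W_1(\mu,\nu)-\int u\,d(\mu-\nu).$$

Usually there are many optimal plans, and a potential gives only the direction in which mass moves. Milne, Bilocq and Nachman [11, Theorem 1] found a setting where it also gives the distance. Suppose that $\mu$ is absolutely continuous with respect to Lebesgue measure $\mathcal L_d$, and that $\operatorname{spt}\nu$ lies in a $C^1$ submanifold of dimension at most $d-2$. Then the optimal map is unique and equals
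$$T_0(x)=x-\alpha(x)\nabla u_0(x),\qquad \alpha(x)=\max\{|x-z|:z\in\Omega,\ u_0(x)-u_0(z)=|x-z|\}.\tag{2}$$

Our first theorem finds the dimension threshold for this conclusion. It assumes nothing about the support of $\nu$, which may be all of $\Omega$.

**Theorem 1.** *(a) Let $\mu\ll\mathcal L_d$, and let $\nu(M)=1$ for a Borel set $M$ with $\mathcal H^{d-1}(M)=0$. Then there is exactly one optimal plan. For every Kantorovich potential $u_0$, it is induced by the map (2).*

*(b) Let $M$ be a Borel subset of the interior of $\Omega$. Suppose that $M$ has Hausdorff dimension greater than $d-1$, or meets a $C^1$ hypersurface in a set of positive $\mathcal H^{d-1}$ measure. Then the conclusion of (a) fails for some $\mu\ll\mathcal L_d$ and some $\nu$ with $\nu(M)=1$. Unless $M$ lies in a hyperplane, these measures can be chosen to have two distinct optimal maps.*

Formula (2) tolerates no error in the potential. For example, $(1-\varepsilon)u_0$ has gap $O(\varepsilon)$, but its step size $\alpha$ vanishes identically. We therefore replace (2) by any Borel selection
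$$S_\lambda(x)\in\operatorname*{argmin}_{z\in\Omega}\ \big\{u(z)+(1-\lambda)|x-z|\big\},\qquad 0<\lambda<1.\tag{3}$$
This uses no knowledge of $\nu$ or of the set that carries it.

To state a rate, let $M\subset\Omega$ be compact. Assume that, for some $K$ and some real $m\in[0,d-1)$,
$$M\text{ can be covered by at most }Kr^{-m}\text{ balls of radius }r,\text{ for every }r\in(0,1].\tag{4}$$
Compact subsets of $m$-dimensional $C^1$ submanifolds have this property. Put
$$k=d-1-m,\qquad\kappa=\min\{1,k/2\},\qquad
\Phi(\varepsilon)=\begin{cases}\varepsilon^{k/(k+2)},&k<2,\\ \sqrt{\varepsilon\log(3/\varepsilon)},&k=2,\\ \sqrt\varepsilon,&k>2.\end{cases}$$
We call $M$ *smooth* if it lies in an embedded $C^2$ submanifold of dimension $m$.

**Theorem 2 (main theorem).** *Let $\mu\le\Lambda\mathcal L_d$ and $\operatorname{spt}\nu\subset M$, where $M$ satisfies (4). Let $\varepsilon\in(0,1)$, let $u$ be a critic with $\operatorname{gap}(u)\le\varepsilon$, and set $\lambda=\varepsilon/\Phi(\varepsilon)$. For $p\ge1$, the estimate*
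$$\int|S_\lambda-T_0|^p\,d\mu\le C\,\Phi(\varepsilon)\tag{5}$$
*holds in each of the following cases:*

*(i) $p>m+\kappa$;*

*(ii) $M$ is smooth and $p>\kappa$.*

*For smooth $M$ and $p=\kappa=1$, it holds with an extra factor $\log^2(3/\varepsilon)$. The constant depends only on $\Omega,\Lambda,K,m,p$ and, in the smooth case, on $M$.*

In particular, for smooth $M$ of codimension 2,
$$\|S_\lambda-T_0\|_{L^1(\mu)}\le C\varepsilon^{1/3}$$
in every dimension. For the $C^1$ manifolds of [11], case (i) and Hölder's inequality give a power rate for every $p$. The next theorem shows that the rates are optimal.

**Theorem 3.** *Let $\Omega=\overline B(0,3)$, and let $\mu$ be uniform on $\{2\le|x|\le3\}$. For each real $m\in(0,d-1)$ there are a compact set $M$ satisfying (4) and a constant $c>0$ with the following property. For every small $\varepsilon$, a single critic has gap at most $\varepsilon$ for two targets supported on $M$ whose optimal maps $T,T'$ satisfy*
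$$\mu\big(|T-T'|=1\big)\ge c\,\Phi(\varepsilon).$$
*For each integer $0\le m\le d-2$ the same holds with $M$ smooth, the lower bound being $c\varepsilon^{1/3}$ if $m=d-2$ and $c\varepsilon^{1/2}$ otherwise.*

Any map computed from $u,\varepsilon,\mu$ and $M$ therefore misses one of $T,T'$ by at least $1/2$ on at least half of this set.

The contributions of this paper are:

1. uniqueness and formula (2) up to the sharp dimension threshold;
2. recovery of the optimal map from an inexact potential, with matching lower bounds;
3. Hölder stability of the optimal map under arbitrary perturbations of a low-dimensional target (Corollary 7).

Section 2 reviews earlier work. Section 3 states the intermediate results and outlines the argument. Section 4 concerns the use of (3) in practice, Section 5 proves Theorems 1(b) and 3, and Section 6 concludes. All remaining proofs are in Appendix A.

## 2 Related work

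Optimal maps for the distance cost were constructed in [5], [2] and [1]. Hartmann and Schuhmacher [8] treat uniqueness for discrete targets. The closest work is [11]. Our proof of Theorem 1(a) is a short modification of the argument there, with coverings in place of charts. For inexact potentials, [11] proposes an iteration with spatially uniform steps, but does not bound its distance from $T_0$.

Quantitative stability is well developed for strictly convex costs. See [9] and [4] for the quadratic cost, and [13] for powers greater than one. Ganedi and Kouhkouh [6] bound the error of a map by the dual gap for general strictly convex costs, and survey recent sharp results. In these settings the gradient of the cost determines the displacement, which is false for $|x-y|$. Indeed, Gwóźdź [7] shows that for general targets even the ray-monotone $W_1$ plan is discontinuous in the target. We know of no earlier rate for the distance cost in the setting of Theorem 2.

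Several of our tools have antecedents. Lemma 4 is an approximate form of the Lipschitz estimate for ray directions of Caffarelli, Feldman and McCann [2]. Lemma 9 is in the spirit of the bounds on nearly singular sets of convex functions in [3]. Lemma 10 uses Minty's parametrization of monotone sets [12]. The minimum in (3) is the classical Pasch–Hausdorff envelope of $u$. It can also be viewed as the denoiser of [10] with an unsquared fidelity term.

## 3 Theoretical results

We write $\lesssim$, $\asymp$ and $O(\cdot)$ for bounds whose constants have the dependence allowed in Theorem 2. Here and in the appendix we rescale so that $\operatorname{diam}\Omega\le1$.

### 3.1 Background on exact and approximate transport rays

The *defect* of a critic $u$ is
$$D(x,y)=|x-y|-u(x)+u(y)\ge0.$$
Transport rays are the maximal segments with zero defect. For $\pi\in\Pi(\mu,\nu)$,
$$\int D\,d\pi=\operatorname{gap}(u)+\Big(\int|x-y|\,d\pi-W_1(\mu,\nu)\Big).\tag{6}$$
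So $D=0$ holds $\pi$-almost everywhere exactly when both $u$ and $\pi$ are optimal. We also have
$$D(x,y)+D(y,z)=D(x,z)+|x-y|+|y-z|-|x-z|.\tag{7}$$
In particular, the defect is additive along a segment.

The next lemma says that nearby approximate rays are almost parallel, provided that both continue for some distance in each direction.

**Lemma 4.** *Let $s>0$ and $\varphi\ge0$. Suppose that $e,a$ are unit vectors with $y+se,\ y-sa\in\Omega$ and*
$$|e-a|\le\varphi,\qquad u(y+se)-u(y-sa)\ge2s-3s\varphi^2.$$
*Suppose the same of $y',e',a'$. Then*
$$|e-e'|\le12\big(\varphi+|y-y'|/s\big).$$
*If $|y-y'|\le s/2$, this holds with $\operatorname{dist}(y-y',\mathbb Re)$ in place of $|y-y'|$.*

### 3.2 Proof sketch for Theorem 2

For $0<t\le1$, set
$$\omega(t)=\begin{cases}t^{k/2},&k<2,\\ t\log(3/t),&k=2,\\ t,&k>2,\end{cases}$$
and let $\omega(t)=\omega(1)$ for $t>1$. Then $\omega$ is nondecreasing and $\omega(t)/t^\kappa$ is nonincreasing. Moreover, $\omega(\varepsilon/\Phi(\varepsilon))\asymp\Phi(\varepsilon)$. For $R\ge1$, let $F(R)=R^m$ in the general case and $F(R)=\log(3R)$ in the smooth case.

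The objective in (3) equals $u(x)+D(x,z)-\lambda|x-z|$. The last term discourages $z=S_\lambda(x)$ from stopping short of $y=T_0(x)$. The difficulty is to show that $z$ rarely passes beyond $y$ or to its side. This follows from a geometric estimate valid for every 1-Lipschitz function.

**Proposition 5.** *Let $M$ satisfy (4), and let $\lambda,\ell\in(0,1]$. Let $X_\ell$ be the set of $x\in\Omega\setminus M$ for which there are $y\in M$ and $z\in\Omega$ with*
$$\ell\le|y-z|<2\ell,\qquad D(x,y),\,D(x,z)\le3\lambda\ell,\qquad|x-y|\le|x-z|+\tfrac12|y-z|.\tag{8}$$
*Then $\mathcal L_d(X_\ell)\lesssim\ell^{-\kappa}F(1/\ell)\,\omega(\lambda)$.*

To see where $\omega$ comes from, suppose that all three lengths are of order one. Sort the paths $x\to y\to z$ by their angle $\varphi\gtrsim\sqrt\lambda$ at $y$. Lemma 4 confines $x$ to $O(\varphi^{-m})$ tubes of radius $\varphi$, with total volume $O(\varphi^k)$. Each such $x$ has two nearly optimal directions at angle about $\varphi$, which can happen on only a fraction $O(\lambda/\varphi^2)$ of a tube. Summing $\lambda\varphi^{k-2}$ over dyadic $\varphi$ gives $\omega(\lambda)$.

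Summing over $\ell$ gives an estimate that allows errors in the critic, the plan and the minimization at once.

**Proposition 6.** *Let $\mu,\nu,M,p$ be as in case (i) or (ii) of Theorem 2. Let $u$ be any critic, $\pi\in\Pi(\mu,\nu)$ and $\lambda\in(0,1)$. For a Borel map $S:\Omega\to\Omega$, let $E(x)$ be the amount by which the objective in (3) at $S(x)$ exceeds its minimum. Then*
$$\int|y-S(x)|^p\,d\pi\lesssim\frac1\lambda\Big(\int D\,d\pi+\int E\,d\mu\Big)+\omega(\lambda).$$
*For smooth $M$ and $p=\kappa=1$, the same holds with $\omega(\lambda)\log^2(3/\lambda)$ as the last term.*

**Corollary 7.** *Let $\mu,\nu,M,p$ be as in case (i) or (ii), and let $\varepsilon\in(0,1)$. Let $\tilde\nu$ be any probability measure on $\Omega$ with $W_1(\nu,\tilde\nu)\le\varepsilon$. Then every $\tilde\pi\in\Pi(\mu,\tilde\nu)$ of cost at most $W_1(\mu,\tilde\nu)+\varepsilon$ satisfies*
$$\int|y-T_0(x)|^p\,d\tilde\pi\lesssim\Phi(\varepsilon).$$

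## 4 Practical algorithms

Proposition 6 justifies a two-stage procedure.

1. Train a critic $u$ with gap at most $\varepsilon$.
2. With $\lambda=\varepsilon/\Phi(\varepsilon)$, train a map $S:\Omega\to\Omega$ on the loss
$$\int\big[u(S(x))+(1-\lambda)|x-S(x)|\big]\,d\mu(x).$$

If this loss is within $\varepsilon$ of its infimum over Borel maps, then $S$ satisfies the bounds of Theorem 2. The critic may be trained on samples. By (1), replacing the marginals with $\tilde\mu,\tilde\nu$ changes its gap by at most $2W_1(\mu,\tilde\mu)+2W_1(\nu,\tilde\nu)$.

Formula (3) remains consistent without the quantitative hypotheses.

**Proposition 8.** *In the setting of Theorem 1(a), let $S_n$ be given by (3) for critics $u_n$ and parameters $\lambda_n\to0$. If $\operatorname{gap}(u_n)/\lambda_n\to0$, then $S_n\to T_0$ in $L^1(\mu)$.*

## 5 Examples

### 5.1 Proof of Theorem 1(b)

Suppose first that $M$ lies in a hyperplane with unit normal $n$. Choose a compact set $M'\subset M$ of positive $\mathcal H^{d-1}$ measure. Let $\nu$ be uniform on $M'$, and let $\mu$ be uniform on $M'+[0,\delta]n$ for a small $\delta$. Then $u_0(x)=x\cdot n$ is a potential, because projection onto $M'$ has zero defect. But (2) sends every point to $\partial\Omega$, which misses $M$.

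Suppose now that $M$ lies in no hyperplane. We claim that, for some $y_0\in M$, the directions $(y-y_0)/|y-y_0|$ with $y\in M\setminus\{y_0\}$ have positive surface measure.

If $\dim M>d-1$, Orponen [14, Theorem 1.1] shows that the points $y_0\in\mathbb R^d$ without this property form a set of dimension at most $2(d-1)-\dim M$. This is less than $\dim M$, so the claim follows. In the hypersurface case, take a density point of $M$ in the hypersurface, and choose $y_0\in M$ off the affine tangent hyperplane there. Radial projection from $y_0$ is a local diffeomorphism of the hypersurface near that point, and the claim follows again.

Measurable selection and Lusin's theorem now give a compact set $Y\subset\mathbb S^{d-1}$ of positive measure and a continuous $t:Y\to(0,\infty)$ with $y_0+t(v)v\in M$. Let $\mu$ be the law of
$$y_0+(t(v)+\tau)v,\qquad(v,\tau)\text{ uniform on }Y\times[0,2\delta].$$
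This measure is absolutely continuous, and it is supported in $\Omega$ for small $\delta$.

Define one map by sending this point to $y_0+t(v)v$ if $\tau<\delta$, and to $y_0$ otherwise. Define a second by exchanging the two cases. They have the same image measure $\nu$, and both have zero defect for $u(x)=|x-y_0|$. Hence both are optimal. ∎

### 5.2 Proof of Theorem 3

Take finitely many points $y_j\in\mathbb S^{d-1}$ and numbers $\varphi_j\in[\sqrt\lambda,1/4]$ such that the balls $B(y_j,2\varphi_j)$ are disjoint. For $t\in\{0,\lambda\}$, define the critic
$$u^t(x)=\min\Big\{|x|,\ \min_j\big(|x-y_j|+1-\varphi_j^2-t\big)\Big\}.$$
Put $h_j(x)=|x-y_j|+1-|x|$. For $2\le|x|\le3$ and $0<b\le1$, squaring shows that
$$h_j(x)<b\iff\Big|\frac{x}{|x|}-y_j\Big|^2<\frac{2b(|x|-1)+b^2}{|x|}.\tag{9}$$
The right side vanishes at $b=0$, and its derivative in $b$ lies in $[1,2]$. So, for each $t$, the cells $\{h_j<\varphi_j^2+t\}$ are disjoint within $\operatorname{spt}\mu$.

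Let $T^t$ send the $j$th cell to $y_j$ and all other points to $0$. At $x$, the minimum defining $u^t$ is attained by the cone with vertex $T^t(x)$. Hence $u^t(x)-u^t(T^t(x))\ge|x-T^t(x)|$. Thus $T^t$ is optimal for the target $\nu^t=T^t_\#\mu$, and it is the only optimal map by Theorem 1(a).

The two maps agree outside $Z=\bigcup_j\{\varphi_j^2\le h_j<\varphi_j^2+\lambda\}$, and they are at distance 1 on $Z$. By (9), the $j$th piece meets each sphere $|x|=\text{const}$ in an annulus of radius $\asymp\varphi_j$ and width $\asymp\lambda/\varphi_j$. Therefore
$$\mu(Z)\asymp\lambda\sum_j\varphi_j^{d-3}.\tag{10}$$

The critic $u^0$ has zero gap for $\nu^0$. Its defect at $(x,T^\lambda(x))$ vanishes off $Z$, and is at most $h_j(x)-\varphi_j^2\le\lambda$ on the $j$th piece of $Z$. So its gap for $\nu^\lambda$ is at most $\lambda\mu(Z)$. It remains to choose the points.

*Smooth sets.* Let $M$ be the union of a great $m$-sphere of $\mathbb S^{d-1}$ and a small $m$-sphere through the origin. One point with $\varphi_1=1/4$ gives $\mu(Z)\asymp\lambda$, and we take $\lambda$ to be a small multiple of $\varepsilon^{1/2}$. If $m=d-2$, use instead $\asymp\lambda^{-m/2}$ points of the great sphere, all with $\varphi_j=\sqrt\lambda$. Then $\mu(Z)\asymp\sqrt\lambda$, and we take $\lambda$ to be a small multiple of $\varepsilon^{2/3}$.

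*General $m$.* Put $\tau=(d-1)/m>1$ and $w_j=j/|j|^\tau$ for $j\in\mathbb Z^{d-1}\setminus\{0\}$. The inverse map $w\mapsto w/|w|^{\tau/(\tau-1)}$ has Lipschitz constant $O(|j|^\tau)$ on $B(w_j,|w_j|/2)$. Hence $w_j$ is at distance $\gtrsim|j|^{-\tau}$ from all the other points.

These points satisfy (4). Indeed, with $N=r^{-1/\tau}$, there are $O(N^{d-1})=O(r^{-m})$ points with $|j|\le N$. The others lie in a ball of radius $Nr$, which is covered by $O(N^{d-1})$ balls of radius $r$.

Let $y_j$ be the image of $w_j$ under a bi-Lipschitz embedding of the closed unit ball of $\mathbb R^{d-1}$ into $\mathbb S^{d-1}$. Let $M$ be the closure of $\{0\}\cup\{y_j\}$. Set $\varphi_j=c_1|j|^{-\tau}$ with $c_1$ small, and keep the indices with $\varphi_j\ge\sqrt\lambda$. For small $\varphi$, there are $\asymp\varphi^{-m}$ indices with $\varphi/2<\varphi_j\le\varphi$. So (10) gives
$$\mu(Z)\asymp\lambda\sum_{\substack{\varphi\text{ dyadic}\\ \sqrt\lambda\le\varphi\le1}}\varphi^{k-2}\asymp\omega(\lambda).$$
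Taking $\lambda$ to be a small multiple of $\varepsilon/\Phi(\varepsilon)$ completes the proof. ∎

## 6 Conclusion

A Kantorovich potential determines the optimal plan whenever the source has a density and the target is carried by an $\mathcal H^{d-1}$-null set. Under quantitative versions of these assumptions, formula (3) recovers the map from an inexact potential with the best possible exponent.

Some questions remain. For smooth sets, we do not know whether logarithms are needed in codimension 3, or when $p=\kappa=1$. For rough sets, we have not determined the optimal rate when $p\le m+\kappa$. Our constants depend on the dimension, and we make no claim about the computational cost of the nonconvex problem (3).

## Appendix A. Detailed proofs

We repeatedly use the following inequality, for a unit vector $e$, a number $L>0$ and any vector $U$:
$$|Le+U|\le\frac{L^2+|Le+U|^2}{2L}=L+e\cdot U+\frac{|U|^2}{2L}.\tag{11}$$

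### A.1 Proof of Lemma 4

If $|y-y'|>s/2$, the claim follows from $|e-e'|\le2$. Otherwise write $y'-y=te+h$ with $h\perp e$ and $|t|\le s/2$. Put $\beta=|e-e'|$ and $\delta=\varphi+|h|/s$. We may assume $\beta\ge\delta$.

Add the two hypotheses, and apply the Lipschitz bound to the pairs $(y+se,\,y'-sa')$ and $(y'+se',\,y-sa)$. This gives
$$4s-6s\varphi^2\le|(2s-t)e+U|+|(2s+t)e+U'|,$$
where
$$U=s(a'-e)-h,\qquad U'=s(e'-e)+s(a-e)+h.$$
Both vectors have norm at most $s(\beta+\delta)$. Since $e\cdot(v-e)=-|v-e|^2/2$ for unit vectors $v$, both have inner product with $e$ at most $-s(\beta-\delta)^2/2$. Now (11), with $L=2s\mp t\ge3s/2$, yields
$$(\beta-\delta)^2\le\tfrac23(\beta+\delta)^2+6\delta^2.$$
Hence $\beta\le(5+\sqrt{42})\delta\le12\delta$. ∎

### A.2 Proofs of Theorem 1(a) and Proposition 8

*Theorem 1(a).* Let $D$ be the defect of $u_0$. Let $M_j$ be the set of $y\in M$ for which some unit vector $e(y)$ satisfies $y\pm e(y)/j\in\Omega$ and
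$$u_0\big(y+e(y)/j\big)-u_0\big(y-e(y)/j\big)=2/j.$$
By Lemma 4 with $\varphi=0$, the vector $e(y)$ is unique and is $12j$-Lipschitz on $M_j$. Put
$$Z_j=\{y+te(y):y\in M_j,\ 0\le t\le1\}.$$
A subset of $M_j$ of diameter $r\le1$ generates a part of $Z_j$ contained in a tube of volume at most $C_jr^{d-1}$. Since $\mathcal H^{d-1}(M_j)=0$, it follows that $\mathcal L_d(Z_j)=0$.

Let $\pi$ be optimal. For $\pi$-almost every $(x,y)$, we have $D(x,y)=0$, $y\in M$ and $x\notin M\cup\partial\Omega\cup\bigcup_jZ_j$, and $u_0$ is differentiable at $x$. Fix such a pair.

If $z\ne x$ and $D(x,z)=0$, then $u_0$ has slope one along $[z,x]$, so $\nabla u_0(x)=(x-z)/|x-z|$. Consequently
$$\{z:D(x,z)=0\}=[x,\ x-\alpha(x)\nabla u_0(x)].\tag{12}$$
This segment contains $y$, and $y\neq x$. If $y$ were in its relative interior, then for some $j$ we would have $y\in M_j$ and $e(y)=\nabla u_0(x)$. That would put $x$ in $Z_j$. So $y=x-\alpha(x)\nabla u_0(x)$. Since $\pi$ and $u_0$ were arbitrary, the theorem follows. ∎

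*Proposition 8.* Let $D_n$ be the defect of $u_n$. By (6), $D_n(x,T_0(x))/\lambda_n\to0$ in $L^1(\mu)$. Every subsequence therefore has a further subsequence along which this convergence holds almost everywhere. By Arzelà–Ascoli, we may also assume that $u_n$ converges uniformly, up to additive constants, to a Kantorovich potential $u_0$.

Minimality in (3) gives
$$0\le D_n(x,S_n(x))\le D_n(x,T_0(x))+\lambda_n\big(|x-S_n(x)|-|x-T_0(x)|\big).$$
For almost every $x$, each limit point $z$ of $S_n(x)$ thus has zero $u_0$-defect and satisfies $|x-z|\ge|x-T_0(x)|$. By (12), $z=T_0(x)$. Dominated convergence finishes the proof. ∎

### A.3 Proof of Proposition 5

A *triple* will mean $(x,y,z)$ as in the definition of $X_\ell$. To each triple attach the lengths and unit vectors
$$A=|x-y|,\quad B=|y-z|,\quad H=|x-z|,\qquad e=\frac{x-y}A,\quad a=\frac{y-z}B,\quad b=\frac{x-z}H.$$
From $H\ge A-B/2$ and $H\ge B-A$ we get $H\ge A/3$ and $H\ge B/4$. Thus $H\asymp\max(A,B)$. Also $B/2\le B+H-A\le2B$. The identities
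$$H^2=(A+B)^2-AB|e-a|^2,\qquad B^2=(H-A)^2+AH|e-b|^2$$
give
$$A+B-H=\frac{AB\,|e-a|^2}{A+B+H},\qquad|e-b|^2=\frac{B(B+H-A)}{H(A+B+H)}\,|e-a|^2.\tag{13}$$

**Sorting the triples.** Fix a dyadic $\rho\le1$ and consider the triples with $\rho\le A<2\rho$. Set
$$s=\min(\rho,\ell),\qquad R=\rho/s,\qquad\eta=3\lambda\ell,\qquad\varphi_0=\sqrt{\eta\rho}/s.$$
We will show that their points $x$ occupy volume
$$\lesssim\rho^{k+1}F(R)\,\omega(\varphi_0^2).\tag{14}$$
This suffices. Indeed, $R\le1/\ell$ and $\varphi_0^2\le3\lambda/(\rho\ell)$, so (14) is $\lesssim\rho^{k+1-\kappa}\ell^{-\kappa}F(1/\ell)\omega(\lambda)$, which can be summed over $\rho$.

By (4), the $2\rho$-neighbourhood of $M$ has volume $\lesssim\rho^{k+1}$. This proves (14) when $\varphi_0>1$, so assume $\varphi_0\le1$.

Assign each triple to the class $\mathcal T_\varphi$, where $\varphi$ is the least of $\varphi_0,2\varphi_0,4\varphi_0,\dots$ with $|e-a|\le\varphi$. Then $\varphi\le4$. For a fixed class, put
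$$r=s\varphi,\qquad\theta=r/\rho=\varphi/R.$$
Note that $\eta\rho\le r^2$, and hence $\eta\le s\varphi^2$. By (7) and (13),
$$D(x,y)+D(y,z)\le\eta+2s\varphi^2\le3s\varphi^2.$$
Defects do not increase on passing to subsegments, so **Lemma 4 applies to any two triples of the class**. The second identity in (13) gives $|e-b|\asymp|e-a|/R$. Therefore
$$|e-b|\asymp\theta\quad\text{if }\varphi>\varphi_0.\tag{15}$$

A *bundle* is a subfamily of $\mathcal T_\varphi$ in which any two triples satisfy
$$|e-e'|\lesssim\theta,\qquad|y-y'|\lesssim\rho,\qquad\operatorname{dist}(y-y',\mathbb Re)\lesssim r.$$

**Lemma 9.** *The points $x$ of a bundle have outer measure $\lesssim\rho r^{d-1}(\varphi_0/\varphi)^2$.*

**Lemma 10.** *The class $\mathcal T_\varphi$ is a union of $\lesssim r^{-m}R^kF(R)$ bundles.*

Since $rR=\rho\varphi$, the product of these bounds is $\rho^{k+1}F(R)\varphi_0^2\varphi^{k-2}$. Summing over $\varphi$ gives (14). It remains to prove the two lemmas.

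**Proof of Lemma 9.** The points $x$ lie in a tube of length $O(\rho)$ and radius $O(r)$. Cover it by $O(\rho/r)$ coordinate cubes of side $r$. This settles the case $\varphi=\varphi_0$, so let $\varphi>\varphi_0$.

Fix one cube $Q$ and the direction $e_1$ of one member of the bundle. By (15), there is $c\gtrsim1$ such that $e-b$ always has a coordinate of absolute value at least $c\theta$. Let $Q_i$ be the set of $x\in Q$ having a triple in $\mathcal T_\varphi$ with $|e-e_1|\le C\theta$ for which the $i$th coordinate has this property. For suitable $C$, these $\sigma$-compact sets cover the points of the bundle in $Q$.

Since $A,H\ge\rho/3$, the Lipschitz bound together with (8) and (11) gives
$$u(x')\le u(x)+\eta+v\cdot(x'-x)+\frac{3|x'-x|^2}{2\rho}\qquad(x'\in\Omega,\ v\in\{e,b\}).\tag{16}$$

Take points $x_1,\dots,x_N\in Q_i$ in increasing order on a line parallel to the $i$th axis, with consecutive distances $t_j\ge4\eta/(c\theta)$. Choose a triple for each as in the definition of $Q_i$. Let $v_j^-$ and $v_j^+$ be the smaller and the larger of the $i$th coordinates of its vectors $e,b$. Apply (16) from $x_j$ to $x_{j+1}$ and back, and add. We obtain
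$$v_{j+1}^+\le v_j^-+\frac{2\eta}{t_j}+\frac{3t_j}\rho\le v_j^+-\frac{c\theta}2+\frac{3t_j}\rho.$$
All the $v_j^+$ lie in an interval of length $O(\theta)$, and $\sum t_j\le r=\rho\theta$. Summing over $j$ gives $N\lesssim1$.

Each such line therefore meets $Q_i$ in length $\lesssim\eta/\theta=r(\varphi_0/\varphi)^2$. By Fubini's theorem, $\mathcal L_d(Q_i)\lesssim r^d(\varphi_0/\varphi)^2$. Now sum over $i$ and $Q$. ∎

**Proof of Lemma 10, general case.** Cover $M$ by $O(r^{-m})$ balls of radius $r$. By Lemma 4, the triples with $y$ in one ball have directions $e$ in a cap of radius $O(\varphi)$. This cap is covered by $O(R^{d-1})=O(R^kR^m)$ caps of radius $\theta$. Each of the small caps gives a bundle. ∎

**Proof of Lemma 10, smooth case.** The general case covers $m=0$, so let $m\ge1$. Here $k\ge1$. The main issue is that rays may be almost tangent to the manifold.

*Step 0: charts and monotonicity.* By compactness, there is $c_0>0$ with the following property. If $y_0\in M$ has tangent space $V$, then $M\cap B(y_0,c_0)$ lies in a chart of the manifold of the form
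$$\gamma(w)=y_0+w+g(w).$$
Here $w$ ranges over a ball of $V$ centred at $0$, and $g$ takes values in $V^\perp$, with $g(0)=0$, $\nabla g(0)=0$ and $|\nabla^2g|\lesssim1$.

For a triple with $y=\gamma(w)$, put $\xi=\nabla\gamma(w)^Te\in V$, and let $e^\perp$ be the component of $e$ in $V^\perp$. For two triples in the same chart, Taylor's formula gives
$$(e-e')\cdot(y-y')=(\xi-\xi')\cdot(w-w')+O\big((|e^\perp|+|e'^\perp|)\,|w-w'|^2\big).\tag{17}$$
The defect bounds imply $|x-y|+|x'-y'|\le2\eta+|x-y'|+|x'-y|$. Applying (11) and $\eta\rho\le r^2$, we find
$$\rho(e-e')\cdot(y-y')\ge-2r^2-|y-y'|^2.\tag{18}$$
If $|y-y'|\le\rho/2$, we may absorb the parallel component of $y-y'$ into $L$ when using (11). This gives
$$\rho(e-e')\cdot(y-y')\ge-2r^2-\operatorname{dist}(y-y',\mathbb Re)^2-\operatorname{dist}(y-y',\mathbb Re')^2.\tag{19}$$

We use Minty's argument in the following form. Suppose that a family of pairs $(v,\zeta)\in V\times V$ satisfies
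$$(\zeta-\zeta')\cdot(v-v')\ge-2t^2-L|v-v'|^2,\qquad 0\le L\lesssim1.\tag{20}$$
If two values of $\zeta+(L+1)v$ differ by at most $t$, then $|v-v'|^2\le t|v-v'|+2t^2$. Hence $|v-v'|\le2t$ and $|\zeta-\zeta'|\lesssim t$. Suppose in addition that all $v$ and $\zeta$ lie in a box centred at $0$ with sides $O(L_1),\dots,O(L_m)$, where each $L_i\gtrsim t$. Then the family splits into $O(\prod_iL_i/t^m)$ parts of diameter $O(t)$.

*Step 1: coarse groups.* Let $\sigma_0=\max(\varphi,R^{-2})$. Sort the triples by the least $\sigma\in\{\sigma_0,2\sigma_0,4\sigma_0,\dots\}$ that bounds the component of $e$ normal to the manifold at $y$. Then $\sigma\le4$, and there are $O(\log(3R))$ possible values. It suffices to find $O(r^{-m}R^k)$ bundles for each value, so fix $\sigma$.

Cover $M$ by finitely many charts. In each, (17) and (18) show that the pairs $(w,\rho\xi)$ satisfy (20) with $t=\rho\sigma\ge r$. We obtain $O((\rho\sigma)^{-m})$ groups in which $|w-w'|\lesssim\rho\sigma$ and $|\xi-\xi'|\lesssim\sigma$.

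The tangential component of $e$ is a Lipschitz function of $(w,\xi)$, and its normal component is at most $\sigma$. Hence, within a group,
$$|y-y'|\lesssim\rho\sigma,\qquad|e-e'|\lesssim\sigma.$$
After splitting each group into boundedly many parts, we may also assume $|y-y'|<\min(c_0,\rho/2)$.

*Step 2: fine groups.* Fix a coarse group, and recompute $w,\xi,e^\perp$ in the chart centred at one of its points $y$. There is a unit vector $n\in V$ with $|e-n|\lesssim\sigma$ throughout the group. We have $|w|\lesssim\rho\sigma$, $|\nabla g(w)|\lesssim\sigma$ and $|e^\perp|\lesssim\sigma$. So $\xi$ differs by $O(\sigma^2)$ from the projection of $e$ onto $V$. As $1-e\cdot n=|e-n|^2/2$, it follows that
$$|\xi-n|\lesssim\sigma,\qquad|(\xi-n)\cdot n|\lesssim\sigma^2.$$

Let $J:V\to V$ multiply $n$ by $\sqrt\sigma$ and fix the vectors orthogonal to $n$. Within the group,
$$\sigma|w-w'|^2\lesssim|J(w-w')|^2$$
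and
$$\operatorname{dist}(y-y',\mathbb Re)\lesssim\operatorname{dist}(w-w',\mathbb Rn)+\sigma|w-w'|\lesssim|J(w-w')|.$$
By (17) and (19), the pairs $\big(Jw,\ \rho J^{-1}(\xi-n)\big)$ therefore satisfy (20) with $t=r$.

Both entries lie in a box with one side $O(\rho\sigma^{3/2})$ and $m-1$ sides $O(\rho\sigma)$. By the choice of $\sigma_0$, we have $\rho\sigma^{3/2}\ge\rho\varphi/R=r$. So each coarse group splits into $O(\sqrt\sigma(\rho\sigma/r)^m)$ fine groups, and there are
$$O(r^{-m}\sqrt\sigma)\tag{21}$$
fine groups in all. Within each of them,
$$|y-y'|\lesssim\frac r{\sqrt\sigma},\quad\operatorname{dist}(y-y',\mathbb Re)\lesssim r,\quad|\xi-\xi'|\lesssim\theta,\quad|(\xi-\xi')\cdot n|\lesssim\theta\sqrt\sigma.\tag{22}$$
Since $r/\sqrt\sigma\le s\sqrt\varphi\le2s$, another bounded splitting ensures $|y-y'|\le s/2$. The second assertion of Lemma 4 then gives $|e-e'|\lesssim\varphi$.

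*Step 3: directions in a fine group.* Fix one member, with data $w_1,e_1,\xi_1$. Let $G=\nabla\gamma(w_1)$, and let $P$ be the orthogonal projection onto the range of $G$. For any member, since $r\le\theta$,
$$|G^Te-\xi|\lesssim|w-w_1|\,|e^\perp|\lesssim r\sqrt\sigma\le\theta\sqrt\sigma.$$
The singular values of $G$ are at least 1, so (22) gives
$$|P(e-e_1)|\lesssim\theta,\qquad|Gn\cdot(e-e_1)|\lesssim\theta\sqrt\sigma.\tag{23}$$
Both $Pe$ and $Pe_1$ equal $Gn+O(\sigma)$. Hence
$$|Pe|^2-|Pe_1|^2=2\,Gn\cdot(e-e_1)+O(\sigma\theta)=O(\theta\sqrt\sigma).$$

Put $q=e-Pe$, a vector in a fixed space of dimension $k+1$. Since $|e|=1$, we have shown that
$$|q-q_1|\lesssim\varphi,\qquad\big||q|^2-|q_1|^2\big|\lesssim\theta\sqrt\sigma.\tag{24}$$
Because $|q_1|\le\sigma$ and $\theta\le\varphi\le\sigma$, the $\theta$-neighbourhood of the set of these $q$ also satisfies (24), with larger constants. Its volume is $\lesssim\varphi^k\theta/\sqrt\sigma$, as we check in the three possible cases.

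- If $\sigma>\sigma_0$, then $|q_1|>\sigma/2$, so $|q|$ ranges over an interval of length $O(\theta/\sqrt\sigma)$. Each sphere about the origin meets the set in area $O(\varphi^k)$.
- If $\sigma=\varphi$, then $|q|\lesssim\varphi$. Polar coordinates bound the volume by a multiple of $\varphi^{k-1}\int t\,dt$, taken over the allowed radii. By (24), this is $\lesssim\varphi^{k-1}\theta\sqrt\sigma=\varphi^k\theta/\sqrt\sigma$.
- If $\sigma=R^{-2}$, the first inequality in (24) bounds the volume by a multiple of $\varphi^{k+1}=\varphi^k\theta/\sqrt\sigma$.

Dividing by $\theta^{k+1}$, we see that the vectors $q$ are covered by $O(R^k/\sqrt\sigma)$ balls of radius $\theta$. By (22) and (23), the members of the fine group with $q$ in one ball form a bundle. Multiplying by (21) gives $O(r^{-m}R^k)$ bundles for each $\sigma$. This proves Lemma 10, and with it Proposition 5. ∎

### A.4 Proofs of Proposition 6, Theorem 2 and Corollary 7

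*Proposition 6.* For $\pi$-almost every $(x,y)$, we have $y\in M$ and $x\notin M$. Put $z=S(x)$ and $\Delta=D(x,y)+E(x)$. Comparing $z$ with $y$ in (3) gives
$$0\le D(x,z)\le\Delta+\lambda\big(|x-z|-|x-y|\big).$$

If $\Delta\ge\lambda|y-z|/2$, then $|y-z|^p\le|y-z|\le2\Delta/\lambda$. Otherwise, the displayed inequality gives
$$D(x,z)\le\tfrac32\lambda|y-z|,\qquad|x-y|\le|x-z|+\tfrac12|y-z|,$$
and we also have $D(x,y)\le\Delta<\lambda|y-z|/2$. So $x\in X_\ell$ for the dyadic $\ell$ with $\ell\le|y-z|<2\ell$. Therefore
$$\int|y-S(x)|^p\,d\pi\le\frac2\lambda\int\Delta\,d\pi+\sum_{\ell\le1\text{ dyadic}}(2\ell)^p\mu(X_\ell).$$

By Proposition 5, the sum is $\lesssim\omega(\lambda)\sum_\ell\ell^{p-\kappa}F(1/\ell)$. This series converges in cases (i) and (ii). For smooth $M$ and $p=\kappa=1$, the terms with $\ell\ge\lambda$ contribute $O(\omega(\lambda)\log^2(3/\lambda))$. The other terms contribute $O(\lambda)$, since $\mu(X_\ell)\le1$. ∎

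*Theorem 2.* Condition (4) implies $\mathcal H^{d-1}(M)=0$, so Theorem 1(a) provides $T_0$. Apply Proposition 6 to $\pi=(I,T_0)_\#\mu$ and $S=S_\lambda$. Then $E=0$, and $\int D\,d\pi\le\varepsilon$ by (6). Finally, $\varepsilon/\lambda=\Phi(\varepsilon)\asymp\omega(\lambda)$ and $\log(3/\lambda)\asymp\log(3/\varepsilon)$. ∎

*Corollary 7.* Glue $\tilde\pi$ to an optimal plan between $\tilde\nu$ and $\nu$. This produces random variables $(x,\tilde y,y)$ such that $(x,\tilde y)$ has law $\tilde\pi$ and $\mathbb E|\tilde y-y|\le\varepsilon$. The law $\pi\in\Pi(\mu,\nu)$ of $(x,y)$ has cost at most $W_1(\mu,\nu)+3\varepsilon$.

Let $S_\lambda$ be defined from an exact potential for $(\mu,\nu)$, with $\lambda=\varepsilon/\Phi(\varepsilon)$. By (6) and Proposition 6, $\mathbb E|y-S_\lambda(x)|^p\lesssim\Phi(\varepsilon)$. By Theorem 2, $\mathbb E|S_\lambda(x)-T_0(x)|^p\lesssim\Phi(\varepsilon)$. Also $\mathbb E|\tilde y-y|^p\le\varepsilon\le\Phi(\varepsilon)$. The triangle inequality in $L^p$ completes the proof. ∎
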